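# Synthesis from Satisficing and Temporal Goals for All Discount Factors Close to One

Claude

*Autonomous unpublished manuscript*

## Abstract

Reactive synthesis from a Linear Temporal Logic (LTL) formula and a threshold on a discounted-sum reward is usually posed for one discount factor $d>1$, chosen close to 1 so that the system plans far ahead. A specification can be realizable for every $d$ although no single strategy serves all long horizons. This work shows that, for finite turn-based games with one reward function, it is decidable whether one strategy satisfies the formula and meets the threshold for all $d$ in some interval $(1,d_0]$. No approximation is made, and the threshold may be a rational function of $d$. Finite memory suffices, and a strategy and a value of $d_0$ can be computed. The problem is in NP ∩ coNP for parity goals and is coNP-complete for Streett goals. In particular, the existence of a Blackwell-optimal strategy under an LTL constraint is decidable in these games. For randomized finite-memory strategies, the threshold problem remains decidable in turn-based stochastic games with expected rewards and almost-sure LTL goals. With three reward functions it is undecidable.

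## 1 Introduction

Reactive synthesis turns a specification into a system that meets it against every behavior of the environment. In planning, the specification often has a *hard* part, written in LTL, and a *soft* part, which asks that a discounted sum of rewards reach a threshold. The soft part is called a *satisficing goal*.

Bansal, Chatterjee, and Vardi (2021) solve this problem for integer discount factors using comparator automata, a method recently extended to Markov decision processes (Bertrand et al. 2026). Bansal, Kavraki, Vardi, and Wells (2022) observe that integer factors make a robot short-sighted. They give a sound but incomplete algorithm for $d=1+2^{-k}$, with comparators that grow as $(d-1)^{-2}$.

A designer who moves $d$ toward 1 rarely has a particular value in mind. The intent is that the system do well over every sufficiently long horizon. Without a hard constraint, this intent has a classical answer: in a Markov decision process, one memoryless strategy is optimal for all discount factors close to 1 (Blackwell 1962). How close they must be, in such processes and in turn-based games, is still under study (Allamigeon et al. 2026).

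A temporal goal destroys this guarantee. In Figure 1, the robot succeeds for any fixed $d$: it collects one reward at $a$ and then visits $c$ rarely enough. Yet every play that satisfies the formula collects finitely many rewards and infinitely many penalties. Its discounted sum therefore tends to $-\infty$ as $d\to1$.

| Edge | $a\to a$ | $a\to b$ | $b\to b$ | $b\to c$ | $c\to b$ |
|---|---|---|---|---|---|
| Weight | $1$ | $0$ | $0$ | $-1$ | $0$ |

*Figure 1: The robot controls all vertices and starts at $a$. It must visit $c$ infinitely often and obtain a discounted sum of at least 0.*

Two existing approaches come close to the question. The first fixes $d$. The value of a discounted-sum parity game can then be computed (Chatterjee et al. 2017), but the strategies postpone their temporal obligations for a time that depends on $d$.

The second replaces discounting by an undiscounted objective, as in mean-payoff parity games (Chatterjee, Henzinger, and Jurdziński 2005) and energy parity games (Chatterjee and Doyen 2012). This changes the answer. In Figure 1 the robot can satisfy the formula with mean payoff 0. The sequence $-1,2,0,0,\dots$ has a negative partial sum, but its discounted sum is nonnegative for all $d\le2$. The sequence $-1,2,-1,0,0,\dots$ has total 0, but its discounted sum is always negative. In general, any order of the expansion at $d=1$ can be decisive, as in the sensitive optimality criteria of Veinott (1969).

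The main result of this work is a sound and complete algorithm for synthesizing one strategy for all discount factors close to 1. It rests on a dichotomy for parity and Streett goals (Theorem 2). Either the system has a finite-memory strategy that works on a whole interval $(1,d_0]$, or the environment has a memoryless strategy under which every play that meets the temporal goal misses the threshold for all $d$ close to 1.

The problem has the familiar complexity bounds of the temporal goal alone: NP ∩ coNP for parity and coNP-complete for Streett (Theorem 3). We also decide the finite-memory problem for stochastic games (Theorem 4) and identify two limits of the result (Theorem 5).

We compute in the ordered field of rational functions of $d$, as Hordijk, Dekker, and Kallenberg (1985) do for unconstrained Markov decision processes. The induction on the environment's choices follows Gimbert and Zielonka (2005) and Kopczyński (2006). The closest earlier work is that of Chatterjee and Doyen (2012), who use this induction for energy parity games. Our NP bound uses their results as a subroutine.

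## 2 Preliminaries

### 2.1 Games and Formal Specifications

**Quantitative games.** A game $G$ has a finite directed graph $(V,E)$, an initial vertex $v_{\mathsf{init}}$, and weights $\gamma:E\to\mathbb Z$ written in binary. We put $n=|V|$. Every vertex has a successor and belongs to the *system* or to the *environment*. The owner of the current vertex picks the next edge, and the resulting infinite path $\rho=e_0e_1\dots$ is a *play*. Its discounted sum is

$$DS(\rho,d)=\sum_{t\ge 0}\gamma(e_t)\,d^{-t}.$$

The same notation is used for finite paths.

Strategies may depend on the whole history, and they are deterministic except in Section 6.1. For a memoryless environment strategy $\tau$, the graph $G_\tau$ keeps only the edge chosen by $\tau$ at each environment vertex. A *lasso* is a path $\alpha\beta^\omega$, with *stem* $\alpha$ and *loop* $\beta$. The loop need not be simple.

**Temporal goals.** A *Streett condition* is a list of pairs $(R_i,S_i)$ of vertex sets. A vertex set is *accepting* if it meets $S_i$ whenever it meets $R_i$. A play is accepting if the set of vertices it visits infinitely often is accepting. A union of accepting sets is accepting. Parity conditions are a special case.

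An LTL formula over vertex labels has a deterministic parity automaton of doubly exponential size (see Piterman 2007). The product with this automaton turns an LTL goal into a parity condition and preserves the weights.

**Energy parity games.** The system wins an energy parity game from a vertex if, for some constant $K$, it can enforce the parity condition while keeping all partial sums of weights at least $-K$. We use two results of Chatterjee and Doyen (2012). Deciding the winner is in NP. Also, the system wins if and only if it wins in $G_\tau$ for every memoryless $\tau$.

### 2.2 Rational Functions of the Discount Factor

Throughout, $x=1/d$ and $r=d-1$. Let $\mathbb F=\mathbb R(d)$. Write $f\succeq g$ if $f(d)\ge g(d)$ on some interval $(1,d_0]$.

A nonzero $f\in\mathbb F$ has an expansion $\kappa r^j+O(r^{j+1})$ with $\kappa\ne0$ and $j\in\mathbb Z$. Its *order* is $\operatorname{ord}f=j$, and its sign is that of $\kappa$. We put $\operatorname{ord}0=\infty$. Thus $\mathbb F$ is a totally ordered field, and the following facts are immediate.

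- **(F1)** $\frac12\prec x^t\preceq1$ for every integer $t\ge0$.
- **(F2)** If $f(d)\ge g(d)$ at points $d>1$ arbitrarily close to 1, then $f\succeq g$.
- **(F3)** If $g\succ0$ and $f\succeq Kg$ for every integer $K$, then $f\succeq\kappa g/r$ for some real $\kappa>0$.

The discounted sum of a finite path or lasso $\rho$ is an element $DS(\rho)$ of $\mathbb F$.

A *potential* on a weighted graph is a map $P$ from its nodes to $\mathbb F$. The *slack* of an edge $e$ from $q$ to $q'$ is

$$s_P(e)=\gamma(e)+xP(q')-P(q).$$

**Lemma 1.** *Let $H$ be a finite weighted graph in which every node has a successor.*

1. *For every potential $P$, infinite path $\rho=e_0e_1\dots$ from $q$, and $d>1$ that is not a pole of $P$,*
$$DS(\rho,d)=P(q)(d)+\sum_t d^{-t}s_P(e_t)(d).$$
2. *There are potentials $\mathsf{low}$ and $\mathsf{high}$ that give the least and greatest discounted sum from each node, for all $d$ close to 1. Their values are attained by lassos whose stem and loop have at most $|H|$ edges. All slacks of $\mathsf{low}$ are $\succeq0$. All slacks of $\mathsf{high}$ are $\preceq0$, and every node has an outgoing edge on which the slack of $\mathsf{high}$ is 0.*
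3. *If all slacks of $P$ are $\succeq0$, then $P\preceq\mathsf{low}$.*

*Proof.* The sum in part 1 telescopes. For each fixed $d$, the extreme sums satisfy the Bellman equations and are attained by memoryless choices (Shapley 1953). These choices give finitely many lassos, which compare near 1 as they do in $\mathbb F$. This proves part 2. Part 3 follows from part 1, since the finitely many slacks are nonnegative on a common interval. ∎

## 3 Problem Formulation and Overview

A *threshold* is a function $\theta\in\mathbb Q(d)$, given by the integer coefficient lists of its numerator and denominator. A constant is the usual satisficing threshold. The function $vd/(d-1)$ expresses the threshold $v$ on the normalized sum.

A system strategy is *Blackwell $\theta$-satisficing* if there is a $d_0>1$ such that

$$DS(\rho,d)\ge\theta(d)\quad\text{for every resulting play }\rho\text{ and every }d\in(1,d_0].$$

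**Problem (Blackwell Synthesis).** *Given a game, a temporal goal, and a threshold $\theta$, decide whether some system strategy enforces the temporal goal and is Blackwell $\theta$-satisficing. If so, compute such a strategy and a suitable $d_0$.*

**Algorithm Overview.** Section 4 solves the problem when the environment has no choices. A cost paid infinitely often is unbounded as $d\to1$. By (F3), a rational threshold that leaves room for such a cost also leaves room to pay it periodically. Hence lassos suffice.

Section 5 combines the lassos that answer memoryless environment strategies into one finite-memory strategy. This gives the coNP bound. For parity goals, it then certifies success by one potential and a short list of energy parity games, which gives the NP bound.

## 4 Lasso Construction

In this section one player makes all choices in a graph with a Streett condition.

### 4.1 From Plays to Lassos

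A *component* is a nonempty, strongly connected set of edges whose vertex set is accepting. For a component $C$, let $g_C$ be the potential $\mathsf{high}$ of the graph $C$. The *regret* of $e\in C$ is $-s_{g_C}(e)\succeq0$. Let $\eta_C$ be the largest regret, and fix an edge $e_C$ that attains it.

The maximal components inside a set of edges are vertex-disjoint, because accepting sets are closed under union. They can be found in polynomial time (Emerson and Lei 1987).

Build a list $\mathcal L$ as follows, starting from $E$. Add each maximal component $C$ to the list and recurse on $C\setminus\{e_C\}$. The edges $e_C$ are distinct, so $|\mathcal L|\le|E|$. Following a component $I$ down the recursion shows that

$$e_C\in I\subseteq C\quad\text{for some }C\in\mathcal L.\tag{1}$$

For a finite path $\pi$ ending at a vertex $u$ of $C$, put

$$U_C(\pi)=DS(\pi)+x^{|\pi|}g_C(u).$$

Call $(C,\pi)$ *good* if $C\in\mathcal L$, the path $\pi$ starts at $v_{\mathsf{init}}$, and $U_C(\pi)-\theta\succeq K\eta_C$ for every integer $K\ge0$.

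**Lemma 2.** *The following are equivalent.*

1. *Some accepting play $\rho$ has $DS(\rho,d)\ge\theta(d)$ at points $d>1$ arbitrarily close to 1.*
2. *A good pair exists.*
3. *Some accepting lasso $\rho$ from $v_{\mathsf{init}}$ has $DS(\rho)\succeq\theta$.*

*Proof.* Clearly 3 implies 1.

Assume 1. The edges that $\rho$ uses infinitely often form a component $I$. Choose $C$ by (1), and let $\pi$ be a prefix after which $\rho$ stays in $I$. All regrets in $C$ are nonnegative near 1, so there Lemma 1 gives

$$DS(\rho,d)\le U_C(\pi)(d)-\eta_C(d)\sum_{t\ge|\pi|,\ e_t=e_C}d^{-t}.$$

The last sum has infinitely many terms, so it tends to infinity as $d\to1$. For each $K$, we therefore have $U_C(\pi)-\theta\ge K\eta_C$ at points arbitrarily close to 1. By (F2), the pair is good.

Assume 2. Extend $\pi$ along edges of regret 0 until it reaches a cycle $\beta$ of such edges. The extended path $\pi'$ has $U_C(\pi')=U_C(\pi)$. Let $\xi$ be a closed walk in $C$ that starts at the end of $\pi'$ and uses every edge of $C$. Each lasso $\rho_m=\pi'(\beta^m\xi)^\omega$ is accepting.

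Put $N=m|\beta|+|\xi|$. Since $1-x^N\succeq Nr/2$, Lemma 1 gives

$$DS(\rho_m)\succeq U_C(\pi)-\frac{|\xi|\,\eta_C}{1-x^N}\succeq U_C(\pi)-\frac{2|\xi|}{N}\cdot\frac{\eta_C}{r}.$$

If $\eta_C=0$, this proves 3. Otherwise (F3) gives $U_C(\pi)-\theta\succeq\kappa\eta_C/r$ with $\kappa>0$, and it suffices to take $N\ge2|\xi|/\kappa$. ∎

### 4.2 Finding a Good Pair

The path in a good pair may be long, since repeating a cycle can earn a reserve. We show that one repeated cycle is enough. Fix $C$ and write $U=U_C$.

For a closed walk $\beta$ followed by a path $\zeta$ ending in $C$, put $\delta(\beta,\zeta)=U(\beta\zeta)-U(\zeta)$. Since $U(\beta^{i+1}\zeta)-U(\beta^i\zeta)=x^{i|\beta|}\delta(\beta,\zeta)$, we have

$$U(\alpha\beta^k\zeta)=U(\alpha\zeta)+\delta(\beta,\zeta)\sum_{i<k}x^{|\alpha|+i|\beta|}.\tag{2}$$

**Lemma 3.** *For every path $\pi$ from $v_{\mathsf{init}}$ to $C$, there is a path $\alpha\beta^k\zeta$ from $v_{\mathsf{init}}$ to $C$ with $U(\alpha\beta^k\zeta)\succeq U(\pi)$, where $|\alpha|,|\zeta|<n$ and $\beta$ is a closed walk with $0\le|\beta|\le n$.*

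*Proof.* First consider a path $\pi_0\beta_1^{k_1}\pi_1\beta_2^{k_2}\pi_2$ with two repeated closed walks. Put $\delta_1=\delta(\beta_1,\pi_1\pi_2)$ and $\delta_2=\delta(\beta_2,\pi_2)$. Applying (2) to $\beta_2$ and then to $\beta_1$ bounds its value by

$$U(\pi_0\pi_1\pi_2)+(k_1+k_2)\max(0,\delta_1,\delta_2).$$

If the maximum is 0, deleting both walks attains this bound. Otherwise keep only the walk with the larger $\delta_i$ and repeat it $2(k_1+k_2)$ times. By (2) and (F1), the result is at least the bound. So one of the two walks can always be removed.

Now consider all triples $(\alpha,\beta,\zeta)$ with $|\beta|\le n$ and $U(\alpha\beta^k\zeta)\succeq U(\pi)$ for some $k$. One exists, with $\alpha=\pi$. Choose one of least total length.

If $\beta$ is empty and $|\alpha\zeta|<n$, we are done. If $\beta$ is empty and $|\alpha\zeta|\ge n$, split the same path again so that $\beta$ is a simple cycle. We may thus assume that $\beta$ is nonempty. If $\alpha$ or $\zeta$ had at least $n$ edges, it would contain another simple cycle, and the first paragraph would give a shorter triple. ∎

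**Theorem 1.** *For a graph with a Streett condition, the conditions of Lemma 2 can be decided in polynomial time.*

*Proof.* Fix $C\in\mathcal L$, the lengths of $\alpha$ and $\beta$, and the vertex where they meet. For every $k$, the value $U(\alpha\beta^k\zeta)$ is nondecreasing in each of $DS(\alpha)$, $DS(\beta)$, and $U(\zeta)$. These three quantities can be maximized separately, by dynamic programming in $\mathbb F$ over at most $n$ steps. The same method computes $g_C$ from the short lassos of Lemma 1. By Lemma 3, only polynomially many triples remain to be tested.

For one such triple, put $f=U(\alpha\zeta)-\theta$ and $\delta=\delta(\beta,\zeta)$. An element is $\succeq K\eta_C$ for all $K\ge0$ exactly when it is positive and has smaller order than $\eta_C$, or when both it and $\eta_C$ are 0.

If $\delta\preceq0$, it suffices to apply this test to $f$. If $\delta\succ0$, then $U(\alpha\beta^k\zeta)-\theta$ lies between $f+k\delta/2$ and $f+k\delta$. It then suffices to test $f+k\delta$ for large $k$. This element has the sign and order of $f$ when $\operatorname{ord}f<\operatorname{ord}\delta$, and those of $\delta$ otherwise.

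All functions involved have polynomial degree and coefficients of polynomial length. Their signs and orders are read off after substituting $d=1+r$. ∎

## 5 Reactive Synthesis for All Long Horizons

### 5.1 Finite Memory Suffices

We represent finite-memory strategies by graphs. A *controller* is a finite graph whose nodes and edges lie over vertices and edges of $G$, with matching endpoints and weights. A node over a system vertex has one outgoing edge. A node over an environment vertex $v$ has exactly one outgoing edge over each edge leaving $v$.

A controller is *correct* if all its infinite paths lie over accepting paths of $G$. The *value* $\mathsf{val}(q)$ of a node is $\mathsf{low}(q)$. Let $A(G,v)$ be the set of $f\in\mathbb F$ such that some correct controller has a node over $v$ with value $\succeq f$. Thus $\theta\in A(G,v_{\mathsf{init}})$ means that Blackwell synthesis has a finite-memory solution.

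**Lemma 4.** *Partition the edges leaving an environment vertex $u$ into nonempty sets $E_1$ and $E_2$. Let $G_i$ keep only $E_i$ at $u$. Then $A(G_1,v)\cap A(G_2,v)\subseteq A(G,v)$ for every vertex $v$.*

*Proof.* First let $v=u$. Let $H_1$ and $H_2$ be correct controllers witnessing that $f$ belongs to the two sets. Let $b_i\succeq f$ be the largest value of a node over $u$ in $H_i$, and put $b=\max(b_1,b_2)$.

Define a controller for $G$ on the pairs $(q_1,q_2)$ in which at least one coordinate lies over $u$.

- If $q_i$ does not lie over $u$, the pair lies over the vertex of $q_i$, and only coordinate $i$ moves.
- If both coordinates lie over $u$, so does the pair, and an edge of $E_i$ moves coordinate $i$.

An infinite path interleaves a path of $H_1$ with a path of $H_2$. The set of vertices it visits infinitely often is a union of one or two accepting sets. Hence the controller is correct.

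Give it the potential

$$P(q_1,q_2)=\mathsf{val}_1(q_1)+\mathsf{val}_2(q_2)-b.$$

A move of the first coordinate along an edge $e$ of $H_1$ has slack

$$s_{\mathsf{val}_1}(e)+(1-x)\bigl(b-\mathsf{val}_2(q_2)\bigr).$$

The first term is $\succeq0$ by Lemma 1. The second is $\succeq0$ because the paused node $q_2$ lies over $u$. Moves of the second coordinate are symmetric. By Lemma 1, the pair of best nodes over $u$ has value at least $b_1+b_2-b=\min(b_1,b_2)\succeq f$.

Now let $v\ne u$. The sets $A(G_1,u)$ and $A(G_2,u)$ are downward closed in a total order, so one contains the other. Assume $A(G_1,u)\subseteq A(G_2,u)$. The first case gives $A(G_1,u)\subseteq A(G,u)$.

Let $H_1$ witness $f\in A(G_1,v)$. For each of its nodes $q$ over $u$, choose a correct controller for $G$ with a node $q'$ over $u$ of value $\succeq\mathsf{val}_1(q)$. Add a disjoint copy of this controller, redirect the edges entering $q$ to $q'$, and delete $q$.

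The result is a controller for $G$. It is correct, because every infinite path stays in $H_1$ or ends in one added copy. Use the old values as a potential. Redirection does not decrease any slack, so Lemma 1 gives $f\in A(G,v)$. ∎

**Theorem 2.** *For every game with a Streett condition and every threshold $\theta$, exactly one of the following holds.*

- *(a) The system has a finite-memory strategy that enforces the condition and is Blackwell $\theta$-satisficing.*
- *(b) The environment has a memoryless strategy under which every accepting play $\rho$ satisfies $DS(\rho,d)<\theta(d)$ on some interval $(1,d_\rho]$.*

*Proof.* Playing the two strategies against each other shows that both cannot exist.

Suppose (b) fails. By Lemma 2, every $G_\tau$ has an accepting lasso with discounted sum $\succeq\theta$. This lasso is a correct controller for $G_\tau$, so $\theta\in A(G_\tau,v_{\mathsf{init}})$ for every memoryless $\tau$. Lemma 4 and induction on the number of environment edges give $\theta\in A(G,v_{\mathsf{init}})$. ∎

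Case (b) defeats every system strategy, whatever its memory, and it defeats much weaker requirements too. Suppose the system can ensure that each play is accepting and meets the threshold for infinitely many of the factors $1+2^{-k}$, where these factors may depend on the play. Then (b) fails, so a finite-memory strategy meets the threshold on a whole interval $(1,d_0]$.

### 5.2 Certificates for Parity Goals

The controllers above can be large. For parity conditions we replace them by short certificates.

Let $W\subseteq V$ contain $v_{\mathsf{init}}$, all successors of its environment vertices, and some successor of each of its system vertices. Restrict the game to $W$, and let $P$ be a potential on $W$. For each integer $j$, define an energy parity game $G_j(P)$ by classifying the edges.

- An edge is *neutral* if $\operatorname{ord}s_P(e)\ge j$. Its new weight is the coefficient of $r^j$ in $s_P(e)$.
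- Any other edge is *winning* if $s_P(e)\succ0$ and *losing* if $s_P(e)\prec0$. It leads to a sink that the system wins or loses, respectively.

By Section 2.1, the system wins $G_j(P)$ from $v$ exactly when the following holds.

> $(\ast)$ For every memoryless $\tau$, the graph $G_\tau$ restricted to $W$ has, from $v$, either a neutral path followed by a winning edge, or an accepting neutral lasso whose loop has nonnegative new weight.

To obtain the lasso, take an accepting neutral play with partial sums bounded below. Cut its tail into closed walks that each use exactly the edges occurring infinitely often. Our potentials take values in $\mathbb Q(d)$, so the new weights have a common denominator. Hence not all of these walks have negative weight.

Call $P:W\to\mathbb Q(d)$ a *certificate* if $P(v_{\mathsf{init}})\succeq\theta$ and the system wins every $G_j(P)$ from every vertex of $W$.

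**Lemma 5.** *For a parity condition, case (a) of Theorem 2 holds if and only if a certificate exists.*

*Proof.* Let $H$ be a controller witnessing (a). Let $W$ be the set of vertices under its nodes, and let $P(v)$ be the largest value of a node over $v$. The *reserve* of a node $q$ over $v$ is $\mathsf{res}(q)=P(v)-\mathsf{val}(q)\succeq0$. For an edge from $q$ to $q'$ lying over $e$, Lemma 1 gives

$$0\preceq x\,\mathsf{res}(q')\preceq\mathsf{res}(q)+s_P(e).\tag{3}$$

In $G_j(P)$, let the system follow $H$ from a node with reserve 0. While the edges are neutral, (3) keeps the order of the reserve at least $j$. It also gives $s_P(e)\succeq-\mathsf{res}(q)$, so the next edge is not losing. Comparing coefficients of $r^j$ in (3) shows that the partial sums of new weights stay nonnegative. As $H$ is correct, the system wins.

Conversely, let $P$ be a certificate and fix a memoryless $\tau$. The *surplus* of a path is $\sum_tx^ts_P(e_t)$. By Lemma 1 and Theorem 2, it suffices to find an accepting lasso from $v_{\mathsf{init}}$ in $G_\tau$ with surplus $\succeq0$.

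Choose an integer $j_0$ no larger than the order of any slack. We claim that for each $j\ge j_0$ there is a $K_j\ge0$ such that every vertex of $W$ starts an accepting lasso with surplus $\succeq-K_jr^j$. Below, $K$ denotes a constant that may change between occurrences.

Consider first a neutral lasso given by $(\ast)$. One traversal of its loop has surplus $\succeq-Kr^{j+1}$. Repeating the loop divides this by $1-x^N$, where $N$ is its length, and $1-x^N$ has order 1. The stem has surplus $\succeq-Kr^j$, and hence so does the lasso. There are no winning edges when $j=j_0$, so this proves the base case.

For $j>j_0$, there is a $\kappa>0$ such that every winning edge has slack $\succeq\kappa r^{j-1}$. Choose $m$ with $m\kappa/2>K_{j-1}$. Apply $(\ast)$ repeatedly, continuing in $G_\tau$ from the end of each winning edge. There are two cases.

1. A neutral lasso appears before $m$ winning edges have been taken. The total surplus is then $\succeq-Kr^j$.
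2. We take $m$ winning edges. Append the lasso supplied for $j-1$. By (F1), the total surplus is at least $(m\kappa/2-K_{j-1})r^{j-1}-Kr^j\succ0$.

This proves the claim. Finally, take $j>j_0$ larger than the order of every nonzero slack. Neutral edges now have slack 0, so both cases give surplus $\succeq0$. ∎

**Lemma 6.** *If a certificate exists, then one of polynomial size exists.*

*Proof.* Fix a certificate $P^*$ on $W$, and let $J$ be the set of orders of its nonzero slacks. We describe a linear system in an unknown potential $P$ on $W$.

For each edge with nonzero slack under $P^*$, let $\sigma_e\in\{1,-1\}$ be the sign of that slack. For $j\in J$, pick an edge $e$ whose slack under $P^*$ has order $j$, and put $t_j=\sigma_es_P(e)$. For a positive integer $K$, impose these constraints.

1. $P(v_{\mathsf{init}})\succeq\theta$, and $s_P(e)=0$ whenever $s_{P^*}(e)=0$.
2. $t_j\succ0$ for $j\in J$, and $t_{j'}\preceq Kr\,t_j$ for $j<j'$ in $J$.
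3. $t_j/K\preceq\sigma_es_P(e)\preceq Kt_j$ whenever $\operatorname{ord}s_{P^*}(e)=j$.
4. For $j\in J$ and each simple neutral cycle $Z$ of $G_j(P^*)$, the sum $\sum_{e\in Z}s_P(e)$ is $\succeq t_j/K$ if $Z$ has positive weight, and $\succeq-Kr\,t_j$ if $Z$ has weight 0.

The potential $P^*$ is a solution for all large $K$.

*Every solution over $\mathbb Q(d)$ is a certificate.* Constraints 1–3 preserve the signs of the slacks and the comparisons between their orders. So each $G_i(P)$ classifies the edges as some $G_j(P^*)$ does. If no slack of $P$ has order $i$, all new weights are 0 and $(\ast)$ carries over.

Otherwise we may take $j$ with $i=\operatorname{ord}t_j$. By constraint 4, positive simple cycles remain positive, and cycles of weight 0 remain nonnegative. Decompose a loop given by $(\ast)$ into simple cycles. Either all had weight 0, or one was positive and can be repeated until the loop has nonnegative weight again. Its vertex set is unchanged, so $(\ast)$ carries over.

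*There is a small solution.* Replace $t_j\succ0$ by $t_j\succeq z$, add $z\preceq1$, and maximize $z$. This linear program has at most $n+1$ unknowns. After clearing denominators, its coefficients are integer polynomials in $K$ and $r$, of polynomial degree and coefficient length.

For every large $K$ the optimum is positive. It is attained by solving a nonsingular square subsystem as equations and setting the other unknowns to 0. This standard fact (Schrijver 1986) holds over every ordered field. There are finitely many subsystems, so one of them works for infinitely many $K$.

By Cramer's rule, whether this subsystem gives a feasible point with $z\succ0$ depends only on the signs in $\mathbb F$ of determinants of size at most $n+2$. The coefficient of each power of $r$ in such a determinant is an integer polynomial in $K$ with coefficients of polynomial length. By Cauchy's root bound, all these polynomials have constant sign for $K\ge K_0$, where $K_0$ has polynomial length. The same subsystem therefore works for $K_0$, and Cramer's rule gives a solution in $\mathbb Q(d)$ of polynomial size. ∎

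### 5.3 Satisficing and Temporal Goals

**Theorem 3.** *Blackwell synthesis is*

1. *coNP-complete for Streett conditions;*
2. *in NP ∩ coNP for parity conditions, and for each fixed LTL formula;*
3. *in 2NEXPTIME ∩ co-2NEXPTIME, and 2EXPTIME-hard, for LTL.*

*When the answer is positive, a finite-memory strategy and a rational $d_0$ can be computed.*

*Proof.* To certify a negative answer, guess the strategy $\tau$ of Theorem 2(b) and check it by Theorem 1.

To certify a positive answer for a parity condition, guess a certificate of polynomial size (Lemmas 5 and 6). There are at most $2|E|+1$ distinct games $G_j(P)$, each of polynomial size. Guess an NP witness for each of these games and each starting vertex.

The upper bounds for LTL follow by taking the product with a parity automaton. The lower bounds hold when all weights and $\theta$ are 0 (Emerson and Jutla 1988; Rosner 1992).

For a positive instance, enumerate controllers until a correct one has a node $q$ over $v_{\mathsf{init}}$ with $\mathsf{val}(q)\succeq\theta$. Choose a rational $d_0>1$ such that the nonzero functions among $\mathsf{val}(q)-\theta$ and the slacks of $\mathsf{val}$ have no zero or pole in $(1,d_0]$. By Lemma 1, the strategy meets the threshold on that interval. ∎

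For a realizable formula $\varphi$, let $\mathsf{opt}(d)$ be the supremum of the discounted sums that $\varphi$-satisfying strategies can guarantee at $d$. A $\varphi$-satisfying strategy is *Blackwell-optimal* if it guarantees $\mathsf{opt}(d)$ for all $d$ close to 1.

**Corollary 1.** *Given a game and a realizable LTL formula, it is decidable whether a Blackwell-optimal strategy exists. If one exists, finite memory suffices.*

*Proof.* Restrict the product game to the system's winning region, which no $\varphi$-satisfying strategy leaves. There, playing optimally for $N$ steps and then switching to a winning strategy loses $O(d^{-N})$ for fixed $d$. So $\mathsf{opt}(d)$ is the unconstrained discounted value of the restricted game (compare Chatterjee et al. 2017).

That value is a max-min over memoryless strategies (Shapley 1953). Taking the same max-min in $\mathbb F$ computes a rational function that equals $\mathsf{opt}$ near 1. Apply Theorem 3 with this threshold. ∎

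## 6 Extensions and Limits

### 6.1 Stochastic Games

A *turn-based stochastic game* also has random vertices, whose outgoing edges carry positive rational probabilities.

A *randomized controller* has finitely many nodes, each over a vertex. A node over a system vertex has a distribution on the outgoing edges of that vertex. For each node and each edge that can be taken there, another distribution selects the next node over the target of the edge. All these probabilities are rational and independent of $d$. The environment may observe the current node.

**Theorem 4.** *Given a turn-based stochastic game, an LTL formula, and a threshold $\theta$, it is decidable whether there are a randomized controller and a $d_0>1$ such that, against every environment strategy, the formula holds almost surely and the expected discounted sum is at least $\theta(d)$ for all $d\in(1,d_0]$.*

*Proof.* Pass to the parity product, and let $n$ be its size. A controller defines a finite Markov decision process for the environment. Call it correct if all end components of this process lie over accepting sets. This is equivalent to almost-sure acceptance from every node (Baier and Katoen 2008).

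The least expected sums agree near 1 with a potential $\mathsf{val}$ (Blackwell 1962). The statements of Lemma 1 about $\mathsf{low}$ hold for $\mathsf{val}$, with each slack replaced by its expectation given the node and the environment's choice.

The constructions of Lemma 4 now apply. In an end component of the product, the moves of each coordinate that moves at all form an end component of its own controller. So the product is correct. The slack identity holds in expectation, and redirection again preserves correctness and does not decrease slacks. It therefore suffices to solve each $G_\tau$.

A controller for $G_\tau$ is a Markov chain. We show in three steps that $n(n+1)$ nodes suffice.

*Step 1: at most $n$ recurrent classes.* For each vertex with a recurrent node over it, choose such a node of largest value. Redirect every transition from a transient node to a recurrent node to the chosen node over the same vertex. Values do not decrease. After deleting unreachable nodes, at most $n$ recurrent classes remain. The *mode* of a node is its recurrent class, or "transient".

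*Step 2: merging nodes.* We use the classical occupation-measure construction (see Altman 1999). Let $y(q)\in\mathbb F$ be the expected discounted number of visits to $q$. It is positive, with order 0 if $q$ is transient and order $-1$ if $q$ is recurrent.

Merge nodes with the same vertex and mode. For merged nodes $p$ and $p'$, let $y(p,e,p')$ be the expected discounted number of steps from $p$ to $p'$ along $e$. Let $y(p,e)$ and $y(p)$ be its marginal sums. At $p$, choose $e$ with probability $y(p,e)/y(p)$, and then $p'$ with probability $y(p,e,p')/y(p,e)$. At a random vertex the first ratio is the prescribed probability.

For each fixed $d$, the numbers $y(p)$ solve the discounted balance equations of the merged chain, and these have a unique solution. So the expected discounted sum from the initial node is unchanged. The recurrent classes lie over the same vertex sets as before, so correctness is preserved. The new probabilities depend on $d$. However, every nonzero one has order 0, because $y$ has the same order at all nodes of one mode.

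*Step 3: removing the dependence on $d$.* Treat the controller's distributions one at a time. In the support of a distribution, select an option with the largest continuation value in $\mathbb F$. Replace every other positive probability by a smaller positive rational, which is possible because it has order 0. Give the remaining mass to the selected option. The old values have nonnegative expected slacks in the new chain, so values do not decrease. Supports do not change.

This yields a correct controller with at most $n(n+1)$ nodes. There are finitely many possible supports of this size, and correctness depends only on the support. For each correct support, the existence of suitable real probabilities and of $d_0$ is a first-order sentence over the reals. It is therefore decidable (Tarski 1951). Step 3 turns real probabilities into rational ones. ∎

Finite memory is a real restriction in this setting. In Figure 1, a correct randomized controller visits $c$ with positive frequency, so its expected sum tends to $-\infty$. An unrestricted randomized strategy can instead loop at $a$ for a random number $T$ of steps, with $\Pr(T>t)=(t+1)^{-1/2}$. It then pays its $i$-th penalty no earlier than time $2^i$. Its expected reward is $\Omega(r^{-1/2})$ and its penalty is $O(\log(1/r))$, so it meets the threshold near 1.

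### 6.2 Several Goals and Prescribed Intervals

Our algorithms handle one reward function and choose $d_0$ themselves. The next theorem examines both restrictions.

The *target discounted-sum problem* asks, for rationals $\lambda\in(0,1)$ and $t$, whether $\sum_ia_i\lambda^i=t$ for some $a\in\{0,1\}^\omega$. Boker, Henzinger, and Otop (2015) leave its decidability open and connect it to several other open problems.

**Theorem 5.**

1. *Blackwell synthesis for a conjunction of three satisficing goals, each with its own weights, is undecidable, even with a reachability goal.*
2. *For every fixed rational $d_0>1$, the target discounted-sum problem reduces to deciding whether a weighted graph has an infinite path $\rho$ from its initial vertex with $DS(\rho,d)\ge0$ for all $d\in(1,d_0]$.*

*Proof.* For part 1 we use a standard counter simulation, as for total-payoff games (Chatterjee et al. 2015). The system simulates a two-counter machine. The three weights record the changes in $c_1$, $c_2$, and $-c_1-c_2$. All thresholds are $-\frac12$, and the temporal goal is to reach a sink with weight 0. A play that reaches the sink meets all thresholds near 1 exactly when it ends with $c_1=c_2=0$.

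The environment may challenge each announced test result.

- If $c_i=0$ is challenged, the system may change the other counter freely and then enter the sink.
- If $c_i>0$ is challenged, it may do the same, but must also decrement $c_i$ one or more times.

When the machine halts, the system may change both counters freely and enter the sink.

If the machine halts, the honest strategy succeeds. It has finitely many plays, so they share a $d_0$. If the machine does not halt, the environment challenges the first false announcement, if there is one. The sink is then never reached with both counters at 0.

For part 2, put $g(y)=\sum_ia_iy^i-t$ and

$$f(y)=(y-\lambda)^2+(1-\lambda)(1-y)(y-\lambda)\,g(y).$$

If $g(\lambda)=0$, then for $0<y<1$,

$$|g(y)|\le\sum_i|y^i-\lambda^i|=\frac{|y-\lambda|}{(1-y)(1-\lambda)},$$

so $f\ge0$ on $(0,1)$. If $g(\lambda)\ne0$, then $f$ changes sign at $\lambda$.

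The coefficient of $y^i$ in $f$ depends only on $a_i$, $a_{i-1}$, $a_{i-2}$, and $\min(i,3)$. Hence a finite graph generates exactly these coefficient sequences, scaled to integers. Choose $\ell$ with $d_0^{-\ell}<\lambda$, and follow each edge by $\ell-1$ edges of weight 0. The discounted sum of a path is now a positive multiple of $f(d^{-\ell})$. It is nonnegative on $(1,d_0]$ exactly when $g(\lambda)=0$. ∎

## 7 Conclusion

Under a temporal constraint, strategies that succeed at individual discount factors need not yield a strategy for all long horizons. For one reward function, this paper decides exactly when such a strategy exists and shows that finite memory suffices in deterministic games.

Three questions remain open: whether the LTL problem is in 2EXPTIME, whether two satisficing goals are decidable, and whether the stochastic problem is decidable for strategies with unbounded memory. Our construction of controllers uses enumeration, and a direct construction from the certificates would be the first step toward an implementation.
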